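# Tracking arbitrary motions of a viscoelastic body with persistent memory

Claude

*Autonomous unpublished manuscript*

**Abstract:** An elastic body cannot follow an arbitrary reference motion, because it obeys the wave equation wherever no control acts. We show that persistent memory can remove this restriction. We consider the viscoelastic wave equation with a continuous completely monotone kernel, controlled from a part of the body or of its boundary during a preparation time $\tau$. We ask whether the subsequent *free* motion of the *whole* body can approximate every reference motion, uniformly on every finite interval $[\tau,T]$. This holds for all bodies whose elastic counterpart is exactly controllable in a time less than $\tau$ if and only if the plane waves of the material satisfy no nontrivial convolution equation with compactly supported kernel. For a string the time cannot be shortened. Under a stronger transcendence condition on the kernel, any open control region suffices when $\tau$ is large. In particular, for large $\tau$ and a control region which is not dense in the body, a fractional Zener body tracks every motion if and only if its order is irrational. A body with a Prony kernel does so if and only if the Müntz series of its relaxation rates diverges.

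**Key words:** systems with persistent memory, viscoelasticity, tracking problem, propagation of analyticity

## 1 Introduction

Let $\Omega\subset\mathbb R^d$ be a bounded connected region with $C^\infty$ boundary. The displacement $w$ of a viscoelastic body which occupies $\Omega$ and is initially at rest solves one of the problems

$$
w'(t)=\int_0^t a(t-r)\Delta w(r)\,dr+\mathbf 1_O\,u(t),\qquad w|_{\partial\Omega}=0,\qquad w(0)=0, \tag{1a}
$$

$$
w'(t)=\int_0^t a(t-r)\Delta w(r)\,dr,\qquad w|_{\partial\Omega}=\mathbf 1_O\,u,\qquad w(0)=0. \tag{1b}
$$

The *control region* $O$ is a nonempty open subset of $\Omega$ in (1a) and of $\partial\Omega$ in (1b). Throughout the paper the kernel has the form

$$
a(t)=\int_{[0,\infty)}e^{-\rho t}\,d\mu(\rho),\qquad \mu\ \text{a probability measure}. \tag{2}
$$

So $a$ is any continuous completely monotone function with $a(0)=1$. The *elastic body* is the wave equation $e''=\Delta e$, with a control of the same kind acting in the same region.

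For systems in $\mathbb R^d$, Pandolfi [16] solves the quadratic tracking problem on $[\tau,T]$, starting from a state which contains the past on $(0,\tau)$. He remarks that the past has the same effect as a change of the reference signal. We study the converse question: which reference signals can be cancelled by a past that the control is able to produce?

**Definition 1.** The system *tracks on* $[\tau,T]$ if for every $y\in C([\tau,T];L^2(\Omega))$ and every $\varepsilon>0$ there is $u\in C_c^\infty((0,\tau);L^2(O))$ such that
$$\max_{\tau\le t\le T}\|w(t)-y(t)\|_{L^2(\Omega)}<\varepsilon .$$

The control is switched off on $[\tau,T]$. Hence, if the system tracks, the quadratic cost $\int_\tau^T[\,\|w-y\|^2+\|u\|^2\,]\,dt$ can be made arbitrarily small, for every $y$, by preparing the state at time $\tau$.

The answer depends on the dispersion relation of the material. Let $\hat a$ be the Laplace transform of $a$ and put
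$$z(s)=\frac{s}{\hat a(s)},\qquad p(s)=\sqrt{z(s)} .$$
The functions $e^{st+p(s)x}$, $s>0$, are the plane waves of the material. We call *Paley–Wiener function* an entire function of one or two variables, possibly vector valued, which is bounded by $C(1+|s|)^Ne^{c|\operatorname{Re}s|}$. The scalar ones are the Laplace transforms of the compactly supported distributions.

**Definition 2.** A *local law* of $a$ is a nonzero distribution with compact support in the $(t,x)$ plane which annihilates every plane wave. Equivalently, it is given by a nonzero Paley–Wiener function $\Psi(s,p)$ such that $\Psi(s,p(s))=0$ for $s>0$.

A *relation* of $a$ is a nonzero entire function $\Psi(s,z)=\sum_{k\ge0}\psi_k(s)z^k$, with Paley–Wiener coefficients $\psi_k$, such that $\Psi(s,z(s))=0$ for $s>0$. The kernel is *free* if it has no relation.

For example, when $a\equiv1$ the wave equation is a local law. A free kernel has no local law, since $\Psi(s,p)\Psi(s,-p)$ would be a relation in the variables $s$ and $z=p^2$.

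Let $d_{\max}$ be the largest distance, measured within $\Omega$, from a point of $\Omega$ to $O$.

**Theorem 1.** *Let $a$ have the form (2).*

1. *Assume that $a$ has no local law and that the elastic body is exactly controllable in time $\tau_0$. Then the system tracks on $[\tau,T]$ whenever $T>\tau>\tau_0$.*
2. *Assume that $a$ has a local law supported in a square of side $\delta$, that $\Omega$ contains a ball of radius $3\delta$ disjoint from $O$, and that $T-\tau\ge3\delta$. Then the motions are not dense in $L^2((\tau,T)\times\Omega)$, even if the control remains active after time $\tau$.*
3. *For every $\Omega$ and $O$ there is $\tau_1$ such that, for every free kernel, the system tracks on $[\tau,T]$ whenever $T>\tau>\tau_1$. For free kernels with compactly supported $\mu$ one can take $\tau_1=2d_{\max}$.*
4. *Whatever the kernel, the string $\Omega=(0,l)$ controlled at one end does not track on $[\tau,T]$ if $\tau<2l$ and $T\ge4l$.*

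By statements 1 and 2, the absence of a local law is necessary and sufficient for *every* exactly controllable body made of the given material to track on all intervals with $\tau>\tau_0$. For the string $\tau_0=2d_{\max}=2l$, so statement 4 shows that the times $\tau_0$ and $2d_{\max}$ cannot be lowered in general.

For the classical materials (see [6, 14]) the conditions are explicit. We denote by $E_\alpha$ the Mittag-Leffler function.

**Corollary 2.** *Let $\Omega\not\subset\overline O$. In cases 1 and 2 below, the system tracks whenever $T>\tau>\tau_1$ if the stated condition holds. If the condition fails, it tracks on no interval.*

1. *Fractional Zener kernel, $a(t)=1-c+cE_\alpha(-bt^\alpha)$ with $0<\alpha<1$, $0<c\le1$, $b>0$. The condition is that $\alpha$ be irrational.*
2. *Prony kernel, $a(t)=\sum_k\mu_ke^{-\rho_kt}$ with $\mu_k>0$, $\sum_k\mu_k=1$ and distinct $\rho_k\ge0$. The condition is $\sum_k(1+\rho_k)^{-1}=\infty$.*
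3. *For Fung's kernel, $d\mu=c_0\delta_0+c_1\rho^{-1}\mathbf 1_{[\rho_1,\rho_2]}\,d\rho$ with $c_1>0$ and $0<\rho_1<\rho_2$, the system tracks whenever $T>\tau>2d_{\max}$.*

### 1.1 Plan of the paper and remarks on previous work

In Sect. 2 we reduce the problem to the study of a signal $f$ which vanishes on an interval. Sect. 3 contains the main step: if the interval is long enough, $f$ vanishes at all later times. Theorem 1 is proved in Sect. 4 and Corollary 2 in Sect. 5.

The controllability theory of viscoelastic bodies, presented in [15], concerns mostly displacement and velocity at a single instant. For smooth kernels it shows that the body inherits the controllability of the elastic body. When an interval of time is involved, memory has appeared as an obstacle. Controllability to rest fails in general [8], and moving control regions have been used to recover it [13]. Theorem 1 gives a property which the elastic body does not have.

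For memoryless systems in finite dimension, output tracking is characterized in [21]. The paper [18] discusses the failure of approximate tracking of the full state for linear systems, and obtains a weak form of it from quadratic nonlinearities.

The idea that nonlocality makes solutions locally dense is due to Dipierro, Savin and Valdinoci [5]; see [3] for the Caputo derivative. In those papers the exterior datum, or the past, is assigned freely. Here the past must be a motion produced by the control.

The closest results concern the dual problem for fractional diffusion. Janno and Kian [10] show that late boundary data determine a source of the form $\sigma(t)f(x)$ when the order is irrational; see also [4]. We borrow from [10] the continuation of the Laplace transform around a branch point, used in Sect. 5. For kernels whose transform is not meromorphic, [9] recovers the past from a later observation of the whole state.

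In [9, 10] the solution is analytic in time once the source has stopped. The solutions of (1) are not, and their analyticity has to be deduced from the observation. For waves without memory, under the geometric control condition, analyticity is propagated from the observation region in [12]. Our argument is a version, localized in time and frequency, of the subordination of (1) to the wave equation (see [17, Chap. 4]). The only control results we use are the observability inequalities of the elastic body [1, 11].

## 2 Representation of the solutions and of the annihilators

Let $H=L^2(\Omega)$ and $U=L^2(O)$. Functions are complex valued, since real parts can be taken at the end. We write $\langle x,y\rangle=\int xy$, without conjugation.

Let $A=-\Delta$ with Dirichlet conditions. It has a real orthonormal basis of eigenfunctions $\varphi_j$, with eigenvalues $\lambda_j=\omega_j^2\ge cj^{2/d}$. We put
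$$
\nu=1,\quad B^*x=x|_O\quad\text{in case (1a)};\qquad \nu=0,\quad B^*x=-\partial_{\mathbf n}x|_O\quad\text{in case (1b)} .
$$
In both cases $B^*A^{-1}\in\mathcal L(H,U)$. We write $b_j=B^*\varphi_j$, so that $\|b_j\|\le C\lambda_j$.

The function $\hat a(s)=\int(s+\rho)^{-1}d\mu(\rho)$ is holomorphic in $\mathbb C\setminus(-\infty,0]$. It is positive for $s>0$ and maps the upper half plane into the lower one. Hence $p=s^{1/2}\hat a^{-1/2}$ is holomorphic in the slit plane and maps the upper half plane into itself. The identities in Definition 2 hold in the whole slit plane as soon as they hold for $s\ge1$.

By dominated convergence, $s\hat a(s)\to1$ at infinity, uniformly in $|\arg s|\le7\pi/8$. With the Cauchy estimates this gives

$$
p(s)/s\to1,\qquad p'(s)\to1\qquad(|s|\to\infty,\ |\arg s|\le3\pi/4). \tag{3}
$$

Let $u\in C_c^\infty((0,\infty);U)$. Projection of (1) on the eigenfunctions gives

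$$
\langle\hat w(s),x\rangle=\langle\hat u(s),K(s)x\rangle\quad(x\in H),\qquad K(s)=\hat a(s)^{-\nu}B^*(z(s)+A)^{-1}. \tag{4}
$$

If $\operatorname{Re}s>0$ then $\operatorname{Re}(s+\lambda_j\hat a(s))\ge\operatorname{Re}s$, and so $z(s)\ne-\lambda_j$. Moreover
$$\frac{\lambda_j}{z+\lambda_j}=1-\frac{s}{s+\lambda_j\hat a} .$$
It follows that $\|K(s)\|\le C|s|^2$ for $\operatorname{Re}s\ge1$. So $w$ is a smooth $H$-valued function, given by Laplace inversion on any line $\operatorname{Re}s=\sigma\ge1$.

An *elastic wave* is a sum
$$
v(r)=\sum_j\big(c_j^+e^{i\omega_jr}+c_j^-e^{-i\omega_jr}\big)\varphi_j,\qquad |v|^2=\sum_j\big(|c_j^+|^2+|c_j^-|^2\big),
$$
whose coefficients are $O(\omega_j^{-N})$ for every $N$. We use the inequality

$$
|v|\le Ce^{\kappa\Lambda}\|B^*v\|_{L^2(0,\tau_0;U)}+\Lambda^{-2}|Av|\qquad\text{for all elastic waves and all }\Lambda\ge1. \tag{5}
$$

By translation, $(0,\tau_0)$ can be replaced by any interval of the same length. The inequality is available in two situations.

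* Let the elastic body be exactly controllable in time $\tau_0$ with square integrable controls, in the space $H_0^1\times L^2$ in case (1a) and $L^2\times H^{-1}$ in case (1b). This is so under the geometric condition of [1]. The dual observability inequality gives (5) with $\kappa=0$ and without the last term.

* Let $O$ be arbitrary and $\tau_0>2d_{\max}$. Laurent and Léautaud [11, Sect. 1] prove that there are $C$ and $\kappa$ such that, for large $\Lambda$,
$$|v|\le Ce^{\kappa\Lambda}\mathcal N(v)+C\Lambda^{-1}|A^{1/2}v| .$$
Here $\mathcal N(v)$ is $\|B^*v\|_{L^2(0,\tau_0;U)}$ in case (1b) and $\|v\|_{L^2(0,\tau_0;H^1(O))}$ in case (1a). In case (1a) we apply this to a finite union of balls contained in $O$, chosen so that $2d_{\max}<\tau_0$ still holds. Interpolation on each ball gives $\mathcal N(v)\le C\|B^*v\|_{L^2}^{1/2}|Av|^{1/2}$. In both cases $|A^{1/2}v|\le|v|^{1/2}|Av|^{1/2}$. Young's inequality and a rescaling of $\Lambda$ now give (5), with a constant $\kappa$ which depends only on $\Omega$, $O$ and $\tau_0$.

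### 2.1 The signal associated with an annihilator

Let $\mathcal L$ be a continuous linear functional on $C([\tau,T];H)$. Define the entire function $g:\mathbb C\to H$ by
$$\langle g(s),x\rangle=\mathcal L\big(e^{s(\cdot-\tau)}x\big).$$
If $g=0$, then $\mathcal L$ vanishes on polynomials and so $\mathcal L=0$. From (4),

$$
\mathcal L(w)=\frac1{2\pi i}\int_{\operatorname{Re}s=\sigma}e^{s\tau}\langle\hat u(s),K(s)g(s)\rangle\,ds . \tag{6}
$$

We call $\mathcal L$ an *annihilator* if $\mathcal L(w)=0$ for every $u\in C_c^\infty((0,\tau);U)$. By the Hahn–Banach theorem, the system tracks if and only if every annihilator is zero.

Let $\mathcal L$ be an annihilator. Fix $\tau'\in(0,\tau)$ and a nonzero $\chi\in C_c^\infty(0,\tau-\tau')$, and put
$$
G(s)=g(s)\int\chi(t)e^{st}dt,\qquad F(s)=K(s)G(s),\qquad f(t)=\frac1{2\pi i}\int_{\operatorname{Re}s=\sigma}e^{st}F(s)\,ds .
$$
We write $G_j=\langle G,\varphi_j\rangle$. For every $N$,

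$$
\|G(s)\|\le C_N(1+|s|)^{-N}\max\{1,e^{(T-\tau')\operatorname{Re}s}\}. \tag{7}
$$

**Lemma 3.** *The function $f:\mathbb R\to U$ is smooth. It vanishes for $t\le\tau'-T$ and for $0\le t\le\tau'$.*

*Proof.* Smoothness follows from (7). Letting $\sigma\to\infty$ gives $f(t)=0$ for $t\le\tau'-T$. Let $t\in[0,\tau']$ and $u_0\in U$. The control $u(r)=\chi(\tau-t-r)u_0$ is supported in $(0,\tau)$, and (6) gives $0=\mathcal L(w)=\langle u_0,f(t)\rangle$. ∎

Next we separate the oscillating part of $f$. By (3) we can choose $R$, as large as we wish, so that
$$|p(s)/s-1|\le\tfrac1{10},\qquad|p'(s)-1|\le\tfrac1{10}\qquad\text{for }|s|\ge R/2,\ |\arg s|\le3\pi/4 .$$
Let $S=\{|s|\ge R,\ |\arg s|\le3\pi/4\}$ and let $\gamma$ be its boundary, oriented upward.

If $s\in S$ and $p(s)=i\omega_j$, then $\omega_j\ge9R/10$ and $|s-i\omega_j|\le\omega_j/9$. On this disc $\operatorname{Re}p'>0$, so $p$ is injective there. Hence the equation $p(s)=i\omega_j$ has at most one root $s_j$ in $S$, and this root is simple. Let $J$ be the set of the indices for which it exists.

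The roots of $z(s)=-\lambda_j$ in $S$ are then $s_j$ and $\bar s_j$, and

$$
\operatorname{Re}s_j\le0,\qquad\omega_j\le\tfrac{11}{10}|s_j|,\qquad s_j/(i\omega_j)\to1 . \tag{8}
$$

By increasing $R$ slightly we can assume that no root lies on $\gamma$.

**Lemma 4.** *We have $\int_\gamma\|F(s)\|\,|ds|<\infty$. There are numbers $c_j^\pm$, which are $O(\omega_j^{-N})$ for every $N$, such that*

$$
f(t)=\frac1{2\pi i}\int_\gamma e^{st}F(s)\,ds+\sum_{j\in J}\big(c_j^+e^{s_jt}+c_j^-e^{\bar s_jt}\big)b_j,\qquad t\ge0. \tag{9}
$$

*Proof.* On the rays of $\gamma$, $z(s)$ stays outside a fixed angle around the negative axis. The arc of $\gamma$ is compact and contains no root. So $A(z(s)+A)^{-1}$ is bounded on $\gamma$, and (7) gives the first assertion.

Consider the inversion integral of the $H$-valued function $\hat a^{-\nu}A(z+A)^{-1}G$ on $\operatorname{Re}s=2R$. In its $j$-th component we move the path to $\gamma$, which (7) permits when $t\ge0$. For $j\in J$ the residue at $s_j$ is $\lambda_jc_j^+e^{s_jt}$, where
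$$c_j^+=\frac{\hat a(s_j)^{-\nu}G_j(s_j)}{2i\omega_j\,p'(s_j)} .$$
The residue at $\bar s_j$ is analogous. These coefficients decrease rapidly, by (7) and (8). We sum the components and apply $B^*A^{-1}$. ∎

## 3 The propagation of analyticity

The integral in (9) is analytic for $t>0$, while the series is a priori only smooth. We show that the vanishing of $f$ on $[0,\tau']$ forces the series to be analytic too.

**Theorem 5.** *Assume (5) and one of the following conditions:*

1. *$\tau'>\tau_0+70\kappa$;*
2. *$\tau'>\tau_0$ and $\mu$ has compact support.*

*Then $f(t)=0$ for every $t\ge0$, and $F$ extends to a Paley–Wiener function.*

*Proof.* Put $\delta=(\tau'-\tau_0)/2$, so that $[\delta,\tau'-\delta]$ has length $\tau_0$. In the first two steps we prove that

$$
|c_j^\pm|\le Ce^{-\varepsilon\omega_j}\qquad\text{for some }\varepsilon>0. \tag{10}
$$

**Step 1: the proof of (10) under condition 1.** We construct test functions, supported in $[0,\tau']$, which select a band of high frequencies and turn $e^{s_jr}$ into $e^{i\omega_jr}$ on this band.

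For a large integer $k$ put
$$
\Lambda=\frac{8k}{\delta},\qquad\zeta=\frac{s-i\Lambda}{\Lambda},\qquad E(s)=\Big(\frac{\sinh8\zeta}{8\zeta}\Big)^k .
$$
Since $|\sinh x/x|\le e^{|\operatorname{Re}x|}\min\{1,1/|x|\}$, we have

$$
|E(s)|\le e^{\delta|\operatorname{Re}s|}\min\{1,|8\zeta|^{-k}\}. \tag{11}
$$

Let $r\in[\delta,\tau'-\delta]$. On the disc $|\zeta|\le1/2$ the function $e^{r(p(s)-s)}$ is holomorphic and bounded by
$$\Theta_k=\exp\Big(\tau'\max_{|\zeta|\le1/2}|p(s)-s|\Big).$$
By (3), $\Theta_k=e^{o(k)}$. The $n$-th Taylor coefficient of this function, in the variable $\zeta$, is at most $2^n\Theta_k$. So its Taylor polynomial $q_r$ of degree $k-1$ satisfies

$$
|q_r(\zeta)-e^{r(p(s)-s)}|\le2\Theta_k2^{-k}\quad\big(|\zeta|\le\tfrac14\big),\qquad|q_r(\zeta)|\le2\Theta_k|4\zeta|^k\quad\big(|\zeta|>\tfrac14\big). \tag{12}
$$

Let $X_r(s)=e^{rs}q_r(\zeta)E(s)$ and let $D_k$ be the disc $|\zeta|\le1/4$. For $\operatorname{Re}s\le R$ we have $r\operatorname{Re}s+\delta|\operatorname{Re}s|\le\tau'R$. Hence (11) and (12) give

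$$
\big|X_r(s)-\mathbf 1_{D_k}(s)E(s)e^{rp(s)}\big|\le2e^{\tau'R}\,\Theta_k2^{-k},\qquad\operatorname{Re}s\le R. \tag{13}
$$

The entire function $q_rE$ has exponential type $\delta$ and is $O(1/|s|)$ on the imaginary axis. By the Paley–Wiener theorem,
$$X_r(s)=\int_{r-\delta}^{r+\delta}e^{st}x_r(t)\,dt\qquad\text{with }x_r\in L^2 .$$

Formula (9) reads $f(t)=\int e^{st}d\mathfrak m(s)$, where $\mathfrak m$ is a $U$-valued measure of finite variation carried by $\operatorname{Re}s\le R$. Since $f=0$ on $[0,\tau']$,
$$\int X_r\,d\mathfrak m=\int x_r(t)f(t)\,dt=0 .$$
For large $k$ the disc $D_k$ meets neither $\gamma$ nor the points $\bar s_j$. We integrate (13) against $\mathfrak m$ and recall that $p(s_j)=i\omega_j$. We find that the *elastic* wave
$$v_k(r)=\sum_{s_j\in D_k}c_j^+E(s_j)\,e^{i\omega_jr}\varphi_j$$
satisfies $\|B^*v_k(r)\|\le C\Theta_k2^{-k}$ for $r\in[\delta,\tau'-\delta]$.

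By (8) the frequencies of $v_k$ do not exceed $3\Lambda/2$. We use (5) with $3\Lambda$ in the place of $\Lambda$. Its last term is at most $|v_k|/4$, and so
$$|v_k|\le C\,\Theta_k\exp\big[k\,(24\kappa/\delta-\log2)\big].$$
Condition 1 gives $\delta>35\kappa$, and $35\log2>24$. Hence $|v_k|\le Ce^{-\varepsilon_1k}$ for some $\varepsilon_1>0$.

Given a large $j\in J$, let $k$ be the integer part of $\delta\omega_j/8$. By (8), the value of $\zeta$ at $s_j$ tends to $0$ as $j\to\infty$. So $s_j\in D_k$ and $|E(s_j)|=e^{o(k)}$. Since $|c_j^+E(s_j)|\le|v_k|$, we obtain (10) for $c_j^+$. The same argument with $-i\Lambda$ in the place of $i\Lambda$ gives (10) for $c_j^-$.

**Step 2: the proof of (10) under condition 2.** Now $s\hat a(s)$ is holomorphic at infinity. We take $R$ so large that, on the whole set $|s|\ge R/2$, the function $p(s)-s$ is holomorphic and bounded and $|p(s)/s-1|\le1/10$. Then $F$ is holomorphic and rapidly decreasing in $\{|s|\ge R,\ |\arg s|\ge3\pi/4\}$. So in (9) we can replace $\gamma$ by the circle $|s|=R$.

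For $n\in\mathbb Z$ put
$$f_n(t)=\sum_{j\in J}\big(c_j^+s_j^ne^{s_jt}+c_j^-\bar s_j^{\,n}e^{\bar s_jt}\big)b_j .$$
Then $\|f_n(t)\|\le CR^n$ on $[0,\tau']$, with $C$ independent of $n$. For $n<0$ this holds because $|s_j|\ge R$. For $n\ge0$ it follows by differentiating (9), because $f=0$ on $[0,\tau']$.

For $r\in[0,\tau']$ and $k\ge0$, expand
$$p(s)^ke^{r(p(s)-s)}=\sum_{n\le k}\alpha_ns^n,\qquad|s|\ge R/2 .$$
The Cauchy estimates on the circles $|s|=R/2$ and $|s|=2R$ give $|\alpha_n|R^n\le C(3R)^k2^{-|n|}$. Let $v$ be the elastic wave with coefficients $c_j^\pm$, $j\in J$. Then $B^*v^{(k)}(r)=\sum_n\alpha_nf_n(r)$, and so
$$\|B^*v^{(k)}(r)\|\le C(3R)^k,\qquad r\in[0,\tau'].$$

Let $\theta_k$ be the $2k$-fold convolution of the uniform probability on $[-\delta/(2k),\delta/(2k)]$, and put
$$v_k=\Big(\frac{\delta}{2k}\Big)^k\,\theta_k*v^{(k)} .$$
On $[\delta,\tau'-\delta]$ we have $\|B^*v_k\|\le C(3R\delta/(2k))^k$. The coefficients of $v_k$ have modulus
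$$|c_j^\pm|\Big(\frac{\sin^2x_j}{x_j}\Big)^k,\qquad x_j=\frac{\delta\omega_j}{2k}.$$
Splitting at $x_j=5$ gives $|Av_k|\le(10k/\delta)^2|v_k|+5^{-k}|Av|$. For large $k$, inequality (5) with $\Lambda=20k/\delta$ then yields
$$\tfrac34|v_k|\le Ce^{20\kappa k/\delta}\Big(\frac{3R\delta}{2k}\Big)^k+5^{-k}|Av|\le C'5^{-k}.$$
Given a large $j$, choose $k$ so that $1\le x_j\le2$. On this interval $\sin^2x/x\ge2/5$. Hence $|c_j^\pm|\le C2^{-k}$ with $k\ge\delta\omega_j/4$, and this is (10).

**Step 3: the end of the proof.** The integral in (9) is holomorphic in $|\arg t|<\pi/4$. By (8) and (10), the series is holomorphic in a half strip $\operatorname{Re}t>0$, $|\operatorname{Im}t|<\varepsilon'$. So $f$ is real analytic on $(0,\infty)$, and it vanishes there by Lemma 3. Thus $f$ has compact support, and $F$ is its Laplace transform. ∎

## 4 The tracking property and its limits

**The proof of statement 1 of Theorem 1.** Here (5) holds with $\kappa=0$ and without its last term. Let $\mathcal L$ be an annihilator and choose $\tau'\in(\tau_0,\tau)$. By (7) and Theorem 5, $G$ and $F$ are Paley–Wiener functions. We fix $j$ and prove that $G_j=0$.

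First we construct a motion of the elastic body which starts from rest, oscillates freely in the $j$-th mode, and returns to rest. By (5) and the Hahn–Banach theorem there is $h_0\in L^2(0,\tau_0;U)$ such that $\langle b_j,\hat h_0(i\omega_j)\rangle\ne0$, while all the other moments $\langle b_n,\hat h_0(\pm i\omega_n)\rangle$ vanish. After convolution with a suitable mollifier we can assume that $h_0\in C_c^\infty((0,\tau_0+1);U)$.

Put $r_0=\tau_0+2$ and
$$
h(r)=h_0(r)-e^{i\omega_jr_0}h_0(r-r_0),\qquad e(r)=\sum_n\frac{\varphi_n}{\omega_n}\int_0^r\sin\big(\omega_n(r-r')\big)\langle b_n,h(r')\rangle\,dr' .
$$
An integration by parts and the boundedness of $B^*A^{-1}$ show that $e$ is a smooth $H$-valued function. All the moments of $h$ vanish, so $e$ has compact support. On the interval $(\tau_0+1,r_0)$ we have $h=0$ and $e(r)=c\,e^{i\omega_jr}\varphi_j$ with $c\ne0$.

The function
$$\Psi(s,p)=p^{2\nu}\langle G(s),\hat e(p)\rangle-s^\nu\langle F(s),\hat h(p)\rangle$$
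is a Paley–Wiener function of two variables. For $p>0$ we have
$$\langle G(s),\hat e(p)\rangle=\langle B^*(p^2+A)^{-1}G(s),\hat h(p)\rangle .$$
So (4) and the identity $z\hat a=s$ give $\Psi(s,p(s))=0$ for $s\ge1$. Since $a$ has no local law, $\Psi\equiv0$. We invert the transform in $p$ and get
$$\langle G(s),e^{(2\nu)}(r)\rangle=s^\nu\langle F(s),h(r)\rangle .$$
For $r\in(\tau_0+1,r_0)$ this says that $G_j(s)=0$. Hence $G=0$, $g=0$ and $\mathcal L=0$. ∎

**The proof of statement 3 of Theorem 1.** Fix $\tau_0>2d_{\max}$, so that (5) holds, and put $\tau_1=\tau_0+70\kappa$. If $\tau>\tau_1$ we choose $\tau'\in(\tau_1,\tau)$. If $\mu$ has compact support and $\tau>2d_{\max}$, we choose instead $2d_{\max}<\tau_0<\tau'<\tau$. In both cases Theorem 5 shows that the function $F$ of any annihilator is a Paley–Wiener function.

Let $\Pi(z)$ be an entire function with a simple zero at each of the distinct points $-\lambda_j$. For $u_0\in U$ put
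$$\Psi(s,z)=\Pi(z)\,\big\langle u_0,\ z^\nu B^*(z+A)^{-1}G(s)-s^\nu F(s)\big\rangle .$$
The operator function $\Pi(z)B^*(z+A)^{-1}$ is entire. So $\Psi$ is entire, and its Taylor coefficients in $z$ are Paley–Wiener functions. Moreover $\Psi(s,z(s))=0$ for $s\ge1$. Since $a$ is free, $\Psi\equiv0$.

Let $\lambda$ be an eigenvalue. We put $z=-\lambda$ and obtain
$$\sum_{\lambda_j=\lambda}G_j(s)\,b_j=0 .$$
These vectors $b_j$ are linearly independent, as is seen by applying (5), with large $\Lambda$, to waves of the single frequency $\sqrt\lambda$. Hence $G=0$ and $\mathcal L=0$. ∎

**Remark 6.** These two proofs use only (5), the boundedness of $B^*A^{-1}$, and the fact that $A$ is positive and selfadjoint with eigenvalues which grow at least like a power of $j$. So they also apply to variable coefficients, and to the Lamé system with a single kernel, whenever the corresponding form of (5) is known.

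### 4.1 The obstruction created by a local law

We prove statement 2 of Theorem 1. We convolve the local law with its reflection in $x$ and with a small even mollifier, and we translate it in time. This gives a smooth local law $\mathcal K(t,r)$, even in $r$ and supported in $[0,3\delta]\times[-2\delta,2\delta]$. Its transform
$$\Psi(s,p)=\iint\mathcal K(t,r)\,e^{st}\cosh(pr)\,dt\,dr$$
is not identically zero and vanishes for $p=p(s)$.

Let $\theta\ne0$ be smooth and supported within distance $\delta/2$ of the center of the ball. Put $v(r)=\cos(r\sqrt A)\theta$. By finite speed of propagation, for $|r|\le2\delta$ this wave is supported in a compact subset of the ball, and it coincides with the wave in $\mathbb R^d$ which has the same data. Define
$$\mathcal L(w)=\iint\mathcal K(t,r)\,\langle w(\tau+t),v(r)\rangle\,dt\,dr .$$
This functional is continuous on $L^2((\tau,T)\times\Omega)$, and $g(s)=\iint\mathcal K(t,r)e^{st}v(r)\,dt\,dr$. The spatial Fourier transform of $g(s)$ is that of $\theta$ multiplied by $\Psi(s,i|\xi|)$. So $\mathcal L\ne0$.

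Let $\operatorname{Re}s\ge1$ and $p=p(s)$. We have $\Psi(s,p)=0$ and
$$(p^2+A)^{-1}\big[\cosh(pr)\,\theta-v(r)\big]=\int_0^r\frac{\sinh p(r-r')}{p}\,v(r')\,dr' .$$
Hence $(z(s)+A)^{-1}g(s)$ is compactly supported in the ball, and so $K(s)g(s)=0$. By (6), $\mathcal L(w)=0$ for every $u\in C_c^\infty((0,\infty);U)$. ∎

### 4.2 The optimality of the preparation time

We prove statement 4 of Theorem 1. By rescaling $x$ and $t$ we can assume that $l=1$. The control acts at $x=0$, so that $\hat w=\hat u\,\sinh(p(1-x))/\sinh p$. The output $\int_0^1(1-x)w(x,t)\,dx$ has the transfer function
$$
m=m_0+m_1+m_2,\qquad m_0=\frac1p-\frac1{p^2},\quad m_1=\frac{2e^{-2p}}{p},\quad m_2=\frac{2e^{-4p}}{p(1-e^{-2p})}.
$$

If a holomorphic function $n(s)$ is $O(e^{-c\operatorname{Re}s})$ in $\operatorname{Re}s\ge1$, with $c$ real, we denote by $n(\partial)$ the corresponding convolution operator. It is bounded on $e^tL^2(\mathbb R)$. It maps functions supported in $t\ge t_0$ to functions supported in $t\ge t_0+c$.

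Put $\eta=(2-\tau)/5$ and $I=(-2-3\eta,-5\eta)$, so that $\tau-I\subset[\tau,4]$. It is enough to find a nonzero $\xi\in L^2(I)$ such that

$$
m(\partial)\xi=0\quad\text{on }(0,\tau). \tag{14}
$$

Indeed, the nonzero functional
$$\mathcal L(w)=\int_I\xi(t)\int_0^1(1-x)\,w(x,\tau-t)\,dx\,dt=\int_0^\tau(m(\partial)\xi)(t)\,u(\tau-t)\,dt$$
is then an annihilator.

**Step 1: a multiplier.** The function $p$ is positive on $(0,\infty)$, tends to $0$ at $0^+$, and maps the upper half plane into itself. By the representation of complete Bernstein functions [20, Theorem 6.2] and by (3),
$$p(s)=s+\int_{(0,\infty)}\frac{s}{s+\rho}\,d\mu_1(\rho),\qquad\mu_1\ge0,\quad\int\frac{d\mu_1(\rho)}{1+\rho}<\infty .$$
Consequently, for $x>0$,
$$x\le\operatorname{Re}p(x+i\omega)\le p(x)+\beta(|\omega|),\qquad\beta(\omega)=\int\frac{\omega^2}{\rho^2+\omega^2}\,d\mu_1(\rho).$$
The function $\beta$ is nondecreasing and $\int_1^\infty\beta(\omega)\omega^{-2}d\omega<\infty$.

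We use Ingham's construction [7]. Let $(\varepsilon_n)$ be the sequence in which, for each $k\ge k_0$, the number $e\,2^{-k}$ is repeated $1+\lceil2\beta(2^{k+1})\rceil$ times. We take $k_0$ so large that $\sum\varepsilon_n\le\eta/2$. Then
$$\hat\theta(s)=\prod_n\frac{\sinh\varepsilon_ns}{\varepsilon_ns}$$
is the transform of a probability measure $\theta$ on $[-\eta/2,\eta/2]$.

If $2^k\le|s|\le2^{k+1}$, each factor of level at most $k$ has modulus at most $e^{\varepsilon_n|\operatorname{Re}s|-1}$. Therefore
$$|\hat\theta(s)|\le C|s|^{-1}e^{\eta|\operatorname{Re}s|/2-2\beta(|s|)},\qquad|s|\ge1 .$$
Since $p(x)=x+o(x)$, it follows that $\hat\theta/m_1=O(e^{(2+\eta)\operatorname{Re}s})$ in $\operatorname{Re}s\ge1$. We put $N=(\hat\theta/m_1)(\partial)$.

The zeros of $\hat\theta$ are imaginary. The product expansion of $\sinh$ shows that $|\hat\theta|\ge1$ on the rays $\arg s=\pm3\pi/4$. So we can choose the radius of the contour $\gamma$ in such a way that $1/\hat\theta$ is bounded on $\gamma$.

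**Step 2: a Fredholm equation for $\xi$.** For $\xi\in L^2(I)$ put
$$(M\xi)(t)=\frac1{2\pi i}\int_\gamma e^{st}\,\frac{m_0(s)\hat\xi(s)}{\hat\theta(s)}\,ds\qquad\text{for }-\eta<t<\tau+\eta,$$
and $M\xi=0$ elsewhere. This interval lies at distance $4\eta$ to the right of $I$. So $M$ is an integral operator with bounded kernel, and it is compact. By moving the inversion path of $m_0\hat\xi$ to $\gamma$ we see that
$$m_0(\partial)\xi=\theta*M\xi\quad\text{on }(0,\tau).$$

Let $h\in L^2(-2\eta,-\eta)$ and suppose that $\xi\in L^2(I)$ solves

$$
\xi=\mathbf 1_I\,N(h-M\xi). \tag{15}
$$

The function $N(h-M\xi)$ vanishes to the left of $I$. So it differs from $\xi$ only for $t\ge-5\eta=\tau-2$, and
$$m_1(\partial)\xi=\theta*(h-M\xi)\quad\text{for }t<\tau .$$
Furthermore $m_2(\partial)\xi=0$ for $t<2-3\eta$, and $\theta*h=0$ for $t>0$. Adding the three contributions gives (14).

If (15) has a nonzero solution with $h=0$, the proof is finished. Otherwise, by the Fredholm alternative, (15) has a solution for a given $h\ne0$. This solution is not zero, because $\xi=0$ would imply $\theta*h=0$ and hence $h=0$. ∎

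## 5 The kernels of the classical materials

Corollary 2 follows from statements 2 and 3 of Theorem 1 and from the next result. Its first two items also show that a kernel which is not free must have a very special relaxation measure.

**Theorem 7.** *A kernel of the form (2) is free in each of the following cases.*

1. *The measure $\mu$ has a nonzero singular continuous part, or $\sum(1+\rho)^{-1}=\infty$, the sum being over its atoms.*
2. *The points $\rho>0$ in no neighborhood of which $\mu$ has a real analytic density form a set of positive Lebesgue measure.*
3. *It is a fractional Zener kernel of irrational order.*
4. *It is Fung's kernel.*

*It has local laws with arbitrarily small support in each of the following cases.*

5. *It is a fractional Zener kernel of rational order.*
6. *It is a Prony kernel with $\sum_k(1+\rho_k)^{-1}<\infty$.*

*Proof.* In cases 1–4 we assume that $\Psi=\sum\psi_kz^k$ is a relation and derive a contradiction.

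*Case 1.* After division by a power of $z$ we can assume that $\psi_0\not\equiv0$. We have
$$|\operatorname{Im}\hat a(-\rho+iy)|=\int\frac{y\,d\mu(\rho')}{(\rho'-\rho)^2+y^2}\to\infty\qquad(y\downarrow0)$$
at every atom, and almost everywhere with respect to the singular part of $\mu$ [19, Chaps. 7 and 11]. At such a point $z(-\rho+iy)\to0$, and so $\psi_0(-\rho)=0$.

But $e^{cs}(s-2)^{-N}\psi_0(s)$ is bounded in $\operatorname{Re}s<1$ for suitable $c$ and $N$. By the Blaschke condition, the zeros $-\rho$ of $\psi_0$ are countable and satisfy $\sum(1+\rho)^{-1}<\infty$. This contradicts the assumption.

*Case 2.* By the Weierstrass preparation theorem there is a countable set $Z$ with the following property: near any zero $(s_0,z_0)$ of $\Psi$ with $s_0\notin Z$, the zero set is the graph of a holomorphic function of $s$.

For almost every $\rho>0$ we have $-\rho\notin Z$, and the limit $\hat a(-\rho+i0)$ is finite and nonzero. So $z_0=z(-\rho+i0)$ is finite and nonzero, and $\Psi(-\rho,z_0)=0$. Near $-\rho+iy$, for small $y>0$, the function $z$ coincides with the holomorphic function just mentioned. Hence $z$ and $\hat a=s/z$ extend holomorphically from the upper half plane across $-\rho$. By the Stieltjes inversion formula, $\mu$ has an analytic density near almost every $\rho$, contrary to the assumption.

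*Cases 3 and 5.* Here
$$z(s)=s^2\,\frac{s^\alpha+b}{s^\alpha+(1-c)b}.$$
Fix a real $s$ with $s^\alpha>b$, and continue the identity $\Psi(s,z(s))=0$ along the circle of radius $s$. After $k$ turns, $s^\alpha$ is replaced by $e^{2\pi ik\alpha}s^\alpha$. If $\alpha$ is irrational, $\Psi(s,\cdot)$ has infinitely many zeros in a bounded set. So it vanishes identically for all large $s$, and $\Psi\equiv0$.

If $\alpha=m/n$, the nonzero polynomial
$$s^m(p^2-s^2)^n-b^n\big(s^2-(1-c)p^2\big)^n$$
vanishes for $p=p(s)$. It gives a local law supported at one point.

*Case 4.* Here
$$z(s)=s^2\Big(1+c_1\log\frac{s+\rho_1}{s+\rho_2}\Big)^{-1}.$$
The bracket can vanish, on any branch, for at most one value of $s$. Fix $s>0$ and continue the identity $k$ times along a loop around $-\rho_1$ which avoids this value and does not enclose $-\rho_2$. We find that $\Psi(s,\cdot)$ vanishes at the distinct points $s^2/(s\hat a(s)+2\pi ikc_1)$. These points tend to $0$, and so $\Psi\equiv0$.

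*Case 6.* Let $\eta>0$. By the Clarkson–Erdős–Schwartz form of the Müntz theorem [2, Sect. 4.2], the functions $e^{\rho_kt}$ are not total in $L^2(0,\eta)$. Choose a nonzero $\chi\in L^2(0,\eta)$ with $\int\chi(t)e^{\rho_kt}dt=0$ for all $k$. Then $(\chi*a)(t)=0$ for $t>\eta$. Hence
$$\Psi(s,p)=p^2\,\widehat{\chi*a}(s)-s\,\hat\chi(s)$$
gives a local law supported in a segment of length $\eta$. ∎

## 6 Conclusion

For viscoelastic bodies with continuous completely monotone kernels, we have characterized the materials for which exact controllability of the elastic body always implies that every motion can be tracked after a preparation time. They are the materials without a local law. Any preparation time larger than the elastic control time is sufficient, and for a string no time smaller than it works for all $T$. For free kernels and large preparation times the control region is arbitrary.

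Our results are qualitative and give no estimate of the size of the controls. When the elastic body is not exactly controllable, we have not decided the case of kernels which have a relation but no local law. Nor do we know whether the time $2d_{\max}$ is sufficient for free kernels when $\mu$ has unbounded support.
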